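# The Worst-Case Gain from Constant Relaxation in the Greedy Block Kaczmarz Method for Ill-Conditioned Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed greedy block Kaczmarz method (RGBK) has a threshold $\eta$ and a relaxation parameter $\lambda$. Its published uniform error bound is best at $\lambda=1$ and deteriorates as $\eta$ decreases, while experiments mostly favor a small $\eta$ and $\lambda>1$. We ask how much a lower threshold is guaranteed to gain, and which $\lambda$ realizes the gain. For fixed parameters and exact block projections, we write the worst convergence factor to leading order as $1-\Gamma(\eta,\lambda)/\kappa^2$, where the scaled condition number $\kappa$ tends to infinity. We find $\Gamma$ exactly for $1\le\lambda<1+\sqrt\eta$, with a sharp asymptotic constant for fixed $\lambda$ as $\eta\to0$, and up to absolute constants for all $\eta\le1/4$ and $0<\lambda<2$. Without relaxation, $\Gamma$ never exceeds 4. With relaxation, its supremum has order $\eta^{-1/2}\ln^2\eta$ as $\eta\to0$, and this order is reached when $2-\lambda$ has order $\sqrt\eta\,\ln^2\eta$.

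**Keywords:** Consistent Linear Systems, Relaxed Greedy Block Kaczmarz, Over-Relaxation, Worst-Case Convergence

## 1. Introduction

Let

$$Ax=b \tag{1}$$

be a consistent system in which $A\in\mathbb R^{m\times n}$ has no zero rows. The Kaczmarz method [3] solves (1) by projecting onto one equation at a time. Strohmer and Vershynin [4] showed that random row selection reduces the expected squared error by the factor $1-\kappa^{-2}$ per step. Here $\kappa=\kappa(A)=\|A\|_F/\sigma_{\min}(A)$, and $\sigma_{\min}$ is the smallest positive singular value. Bai and Wu [5] restricted the random choice to rows with large residuals, and Niu and Zheng [2] projected onto a whole block of such rows. Their greedy block Kaczmarz method (GBK) selects

$$\mathcal J_k=\left\{i:\ \frac{|b_i-A^{(i)}x_k|^2}{\|A^{(i)}\|^2}\ge\eta\max_j\frac{|b_j-A^{(j)}x_k|^2}{\|A^{(j)}\|^2}\right\}. \tag{2}$$

Liao, Yin and Huang [1] added relaxation and obtained the RGBK iteration

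$$x_{k+1}=x_k+\lambda A_{\mathcal J_k}^\dagger\big(b_{\mathcal J_k}-A_{\mathcal J_k}x_k\big). \tag{3}$$

With $x^*=A^\dagger b$, their bound that does not depend on the selected blocks is

$$\|x_{k+1}-x^*\|^2\le\big(1-\eta\lambda(2-\lambda)\kappa^{-2}\big)\|x_k-x^*\|^2. \tag{4}$$

This bound recommends $\eta=\lambda=1$. The experiments in [1] instead select $0.1\le\eta\le0.3$ and usually $1.2\le\lambda\le1.4$. So we ask: *how much does lowering the threshold improve the guaranteed rate, and which relaxation should accompany it?* For iterations started at $x_0=0$, define

$$\rho(A)=\sup_{b\in\operatorname{range}A}\ \limsup_{k\to\infty}\|x_k-x^*\|^{2/k},\qquad \Gamma(\eta,\lambda)=\lim_{t\to\infty}\ \inf_{\kappa(A)\ge t}\kappa(A)^2\big(1-\rho(A)\big). \tag{5}$$

The infimum runs over matrices of all sizes. A larger $\Gamma$ means faster convergence in the worst case.

Since $\mathcal J_k$ contains the farthest hyperplane, the classical maximal-distance estimate [6] [7] improves (4) and gives $\Gamma\ge\lambda(2-\lambda)$. We know of no earlier bound giving $\Gamma>1$. The refinements in [1] [2], and those for averaged blocks in [8], involve the blocks generated during the run. Relaxed greedy single-row methods are studied in [9], and tight bounds for the cyclic method are given in [10]. The closest analysis in spirit is that of Nutini et al. [7], who obtain multi-step bounds from orthogonality between rows. Our multi-step bounds need no structure in $A$.

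We prove that $\Gamma(\eta,1)=\min\{4,1/\eta\}$, so thresholds below $1/4$ gain nothing more for GBK. For every $\lambda\ne1$, however, $\Gamma$ is unbounded as $\eta\to0$. The reason is that a relaxed projection leaves a fixed fraction of each selected residual. A row with a large residual therefore tends to stay in the block, and it cannot acquire a new large residual while it stays.

Section 2 states the rates, proves the convergence estimates and locates the best relaxation. Section 3 constructs the systems that show sharpness. Section 4 concludes.

We use the following notation. The $i$th row of $A$ is $A^{(i)}$, and $a_i$ is its normalized transpose. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants. Put

$$\theta=\sqrt\eta,\qquad q=1-\lambda,\qquad W=\ln\frac1\theta,\qquad L=\frac{W}{\ln(1/|q|)},$$

with $L=0$ if $q=0$. Also put

$$\psi(t)=\frac{|1-\mathrm e^{\mathrm it}|}{|1-q\mathrm e^{\mathrm it}|},\qquad I=\frac1{2\pi}\int_0^{2\pi}\psi(t)\,dt=\frac4\pi\sum_{j\ge0}\frac{(\lambda-1)^j}{2j+1}. \tag{6}$$

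For $q>0$, the substitution $u=\cos(t/2)$ gives $I=4\arctan(\sqrt q)/(\pi\sqrt q)$, and the series follows for all $|q|<1$ by analyticity. We have $I\asymp1$ for $\lambda\le3/2$, and

$$I\asymp\ln\frac1{2-\lambda},\qquad 1+L\asymp\frac W{2-\lambda}\qquad(\lambda\ge5/4,\ \eta\le1/4). \tag{7}$$

## 2. The Worst-Case Rate of the Relaxed Greedy Block Kaczmarz Algorithm

**Algorithm 1** (RGBK [1]). Fix $\eta\in(0,1]$ and $\lambda\in(0,2)$, and set $x_0=0$. For $k=0,1,\dots$, form $\mathcal J_k$ by (2) and $x_{k+1}$ by (3).

Let $e_k=x_k-x^*$. Let $p_k$ be the orthogonal projection of $e_k$ onto the span of the selected rows, and let $y_k=e_k-p_k$. Write

$$r_k(i)=\langle a_i,e_k\rangle,\qquad u_k(i)=\langle a_i,y_k\rangle,\qquad M_k=\|r_k\|_\infty,\qquad\tau_k=\theta M_k.$$

Then $\mathcal J_k=\{i:|r_k(i)|\ge\tau_k\}$, and

$$e_{k+1}=e_k-\lambda p_k,\qquad\|e_{k+1}\|^2=\|e_k\|^2-\lambda(2-\lambda)\|p_k\|^2, \tag{8}$$

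$$r_{k+1}=qr_k+\lambda u_k,\qquad u_k(i)=0\ \ (i\in\mathcal J_k),\qquad M_k\le\|p_k\|. \tag{9}$$

Every $v$ in the row space of $A$ satisfies

$$\max_i|\langle a_i,v\rangle|\ge\|Av\|/\|A\|_F\ge\|v\|/\kappa. \tag{10}$$

A *window* is a run of $K$ consecutive steps, renumbered $0,\dots,K-1$. Its energy is $E=\sum_{k<K}\|p_k\|^2$. We call it *admissible* if $\max_i|\langle a_i,v\rangle|\ge1$ for every convex combination $v$ of the vectors $e_k,y_k$ with $k<K$.

**Lemma 1.** *Let $B>0$ and $\tilde\kappa=\kappa+2\sqrt{KB}$. A window with $\|e_0\|=\tilde\kappa$ and $E\le B$ is admissible. Consequently, if all admissible windows of length $K$, for all matrices, have $E\ge B$, then*

$$\|e_{k+K}\|^2\le\Big(1-\frac{\lambda(2-\lambda)B}{\tilde\kappa^2}\Big)\|e_k\|^2\quad\text{and}\quad\Gamma\ge\frac{\lambda(2-\lambda)B}{K}. \tag{11}$$

**Proof.** All the vectors $e_k,y_k$ lie within $2\sum_{k<K}\|p_k\|\le2\sqrt{KB}$ of $e_0$. Their convex combinations have norm at least $\kappa$, so (10) gives admissibility. The iteration is homogeneous, so any window with $e_0\ne0$ can be rescaled to $\|e_0\|=\tilde\kappa$. Under the hypothesis it then has $E\ge B$, and (8) gives (11). □

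**Theorem 1.** *Let $0<\eta\le1$ and*

$$\Gamma_0=\frac{\lambda(2-\lambda)}{\max\{\eta,\,(1-\lambda/2)^2\}}.$$

*Then $\Gamma\ge\Gamma_0$ for $1\le\lambda<2$, and $\Gamma\le\Gamma_0$ for $|1-\lambda|<\sqrt\eta$. In particular, $\Gamma=\Gamma_0$ for $1\le\lambda<1+\sqrt\eta$.*

**Proof.** The upper bound is Example 3.1. Let $\lambda\ge1$, and put $\vartheta=\max\{\theta,1-\lambda/2\}$ and $\alpha=\vartheta/(\vartheta+|q|)$. In an admissible window, use the weights $w_k=M_k^{-\alpha}$. The weighted arithmetic–geometric mean inequality gives

$$w_{k+1}\big(|q|M_k+\vartheta M_{k+1}\big)\ge(|q|+\vartheta)w_kM_k\ge(1-\vartheta)w_kM_k. \tag{12}$$

Fix a row $i$, and suppose that $r_k(i)>\vartheta M_k$ with $k<K-1$. Then $i\in\mathcal J_k$, so $r_{k+1}(i)=-|q|r_k(i)\le0$. Since $0<r_k(i)\le M_k$, (12) yields

$$w_kr_k(i)+w_{k+1}r_{k+1}(i)\le\vartheta\big(w_kM_k+w_{k+1}M_{k+1}\big).$$

These pairs $\{k,k+1\}$ are disjoint. Every unpaired step, except possibly the last, has $r_k(i)\le\vartheta M_k$. The same argument applies to $-r_k(i)$, so admissibility implies

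$$\sum_kw_k\le\vartheta\sum_kw_kM_k+M_{K-1}^{1-\alpha}. \tag{13}$$

Let $\bar M\le\sqrt{E/K}$ be the mean of the $M_k$. Chebyshev's sum inequality gives $\sum w_kM_k\le\bar M\sum w_k$. If $E<K/\vartheta^2$, then $M_{K-1}\le\sqrt K/\vartheta$, and Jensen's inequality gives $\sum w_k\ge K\bar M^{-\alpha}\ge K\vartheta^\alpha$. In that case (13) implies

$$1\le\vartheta\sqrt{E/K}+\frac1{\vartheta\sqrt K}.$$

Thus, for $K>\vartheta^{-2}$, every admissible window has $E\ge K\vartheta^{-2}\big(1-1/(\vartheta\sqrt K)\big)^2$. Apply Lemma 1 and let $K\to\infty$. □

**Corollary 1.** *For GBK, $\Gamma(\eta,1)=\min\{4,1/\eta\}$. For $\eta\le1/4$,*

$$\Gamma(\eta,\,2-2\sqrt\eta)\ge4(\eta^{-1/2}-1).$$

*For $1/9<\eta\le1$, the unique maximizer of $\Gamma$ on the interval $|1-\lambda|<\sqrt\eta$ is $\lambda=\max\{1,\,2-2\sqrt\eta\}$.*

**Proof.** The first two statements follow by substitution. The function $\Gamma_0$ equals $4\lambda/(2-\lambda)$ for $\lambda\le2-2\theta$, and $\lambda(2-\lambda)/\eta$ otherwise. Its unique maximizer is $\max\{1,2-2\theta\}$, which lies in $[1,1+\theta)$ when $\theta>1/3$. □

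For small thresholds we also use the time that a row spends in the block. Call step $k$ *free* for row $i$ if $i\notin\mathcal J_k$. For $q\ne0$ and a given window, put

$$\zeta=|q|^{-K}\max_{k<K}\tau_k,\qquad R=\frac{\theta\sqrt E}{\lambda}\big(2\sqrt K+|q|^{-K}\big). \tag{14}$$

By (9), $2\sum_{k<K}\tau_k+\zeta\le\lambda R$.

**Lemma 2.** *Let $q\neq0$, and let $k^*$ be the last free step of row $i$ in the window. Then:*

*(a) $|r_k(i)|\le\zeta$ for $k\le k^*$;*

*(b) $|r_{k+1}(i)|\le\tau_{k'}+\zeta(k'-k)/K$ for consecutive free steps $k<k'$;*

*(c) $\sum_{k\ne k^*}|u_k(i)|\le R$.*

**Proof.** Until the next free step, the residual is multiplied by $q$ at each step. At that free step it is below the threshold. This proves (a), and gives $|r_{k+1}(i)|\le|q|^{-(k'-k)}\tau_{k'}$ in the setting of (b). Convexity gives $|q|^{-t}\le1+(t/K)|q|^{-K}$ on $[0,K]$, which proves (b). For (c), sum $\lambda|u_k(i)|\le|r_{k+1}(i)|+\tau_k$ over the free steps before $k^*$ and use (b). □

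So each sequence $u_k(i)$ has at most one term larger than $R$ in modulus. The effect of such a term on the steps $p_k$ is described by

$$\gamma_l=0\ \ (l<0),\qquad\gamma_0=-1,\qquad\gamma_l=\lambda q^{l-1}\ \ (l>0).$$

The function $\hat\gamma(t)=\sum\gamma_l\mathrm e^{\mathrm ilt}=(\mathrm e^{\mathrm it}-1)/(1-q\mathrm e^{\mathrm it})$ has modulus $\psi(t)$.

**Lemma 3.** *Let $q\ne0$. Let $(\varphi_l)_{|l|\le d}$ be real, with $\sup_t|\sum\varphi_l\mathrm e^{\mathrm ilt}|\le1$ and $\beta=\sum\varphi_l\gamma_l>0$. If $K'=K-2d\ge1$, every admissible window satisfies*

$$\sqrt{E/K'}\ge\beta\big(K'-2\sqrt{RK'}\big)-2R\|\varphi\|_1. \tag{15}$$

**Proof.** Let $h_k=\|u_k\|_\infty$ and $H=\sqrt{RK'}$. Sums over $k$ run over $d\le k<K-d$. Apply admissibility to the $y_k$ with weights $1/(h_k+H)$. Lemma 2(c) gives

$$\sum_k\frac1{h_k+H}\le\max_i\sum_k\frac{|u_k(i)|}{h_k+H}\le1+\frac RH.$$

By Cauchy–Schwarz, $\sum_k(h_k+H)\ge K'^2(1-R/H)$. Hence

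$$\frac1{K'}\sum_kh_k\ge K'-2H. \tag{16}$$

Suppose $h_k>R$, and choose $i$ with $|u_k(i)|=h_k$. Then $k$ is the last free step of row $i$. For $|l|\le d$, (8) and (9) give

$$\langle a_i,p_{k+l}\rangle-\gamma_lu_k(i)=\begin{cases}\big(r_{k+l}(i)-r_{k+l+1}(i)\big)/\lambda,&l<0,\\ q^lr_k(i),&l\ge0.\end{cases}$$

By Lemma 2(a), the right side has modulus at most $2\zeta/\lambda\le2R$. Therefore

$$\Big\|\sum_l\varphi_lp_{k+l}\Big\|\ge\beta h_k-2R\|\varphi\|_1. \tag{17}$$

This also holds when $h_k\le R$, because $\beta\le2\|\varphi\|_1$. By Parseval's identity, the squares of the left sides of (17) sum to at most $E$. Average over $k$ and use (16). □

**Theorem 2.** *For every fixed $\lambda\in(0,2)$ with $\lambda\ne1$,*

$$\lim_{\eta\to0}\frac{\Gamma(\eta,\lambda)}{\ln^2\eta}=\frac{4\lambda(2-\lambda)}{\pi^2\ln^2|1-\lambda|}\left(\sum_{j\ge0}\frac{(\lambda-1)^j}{2j+1}\right)^2.$$

*In particular, for $1<\lambda<2$ the limit is strictly larger at $\lambda$ than at $2-\lambda$.*

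**Proof.** The assertion is that $\Gamma\sim\lambda(2-\lambda)I^2L^2$. The upper bound is Example 3.2.

The Fejér means of $\hat\gamma/|\hat\gamma|$ have real coefficients and modulus at most one, and their values of $\beta$ tend to $I$. Fix one with $\beta>0$, fix $\delta\in(0,1)$, and take $K=\lfloor(1-\delta)L\rfloor$. If an admissible window has $E<\beta^2K^3$, then (14) gives $R=O(\theta^\delta K^2)\to0$ as $\eta\to0$. So (15) shows that $E\ge(1-o(1))\beta^2K^3$, uniformly over admissible windows. Apply Lemma 1, and then let $\delta\to0$ and $\beta\to I$. □

To optimize over $\lambda$ we need an estimate that is uniform up to both ends of $(0,2)$.

**Theorem 3.** *For all $0<\eta\le1/4$ and $0<\lambda<2$,*

$$\Gamma\asymp\min\big\{\lambda(2-\lambda)I^2(1+L)^2,\ Q\big\},\qquad Q=\begin{cases}W/\sqrt\eta,&\lambda\le1,\\(2-\lambda)/\eta,&\lambda>1.\end{cases} \tag{18}$$

**Proof.** Corollary 1 covers $\lambda=1$, so let $\lambda\neq1$. Example 3.2 bounds $\Gamma$ by a constant times the first term. Example 3.3 gives $\Gamma\lesssim Q$ when $\lambda>1$ or $\lambda\le\theta W$. For $\theta W<\lambda<1$, the first term is $\lesssim W^2/\lambda\le Q$. It remains to prove the lower bound. Below, $c$ is a sufficiently small absolute constant.

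*Case 1: $\lambda\ge1/4$.* Put $X=\min\{I(1+L),1/\theta\}$. It suffices to show that $\Gamma\gtrsim\lambda(2-\lambda)X^2$. If $X$ is bounded by an absolute constant, use Lemma 1 with $K=B=1$. Otherwise, since $I\lesssim1+L$, we may assume that

$$K=\lfloor\min\{L/4,\,1/\theta\}\rfloor\ge8.$$

For $\lambda\le3/2$, take $d=0$ and $\varphi_0=-1$, so that $\beta=1$. For $\lambda>3/2$, take

$$d=\Big\lfloor\min\Big\{\frac K4,\frac1{2-\lambda}\Big\}\Big\rfloor,\qquad\varphi_0=0,\qquad\varphi_l=\frac{(-1)^{l-1}}{4l}\quad(0<|l|\le d).$$

This choice is allowed in Lemma 3 by the classical bound $|\sum_{l=1}^d\sin(lt)/l|\le2$. Since $|q|^{d-1}\ge1/\mathrm e$, it gives $\beta\asymp\|\varphi\|_1\asymp\ln d$. If $K=\lfloor L/4\rfloor$, then (7) shows that $d\asymp1/(2-\lambda)$ and $\beta\asymp I$. Thus, in all cases,

$$K'\ge K/2,\qquad\|\varphi\|_1\asymp\beta\lesssim W,\qquad X\lesssim\beta K.$$

Suppose that an admissible window has $E<c^2KX^2$. We have $\theta X\le1$, $X^2\le X/\theta\lesssim WK/\theta$ and $|q|^{-K}\le\theta^{-1/4}$. Hence

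$$\frac RK\le4c\Big(2\theta X+\frac{\theta^{3/4}X}{\sqrt K}\Big)\lesssim c\big(1+\theta^{1/4}\sqrt W\big)\lesssim c.$$

Now (15) gives $\sqrt2\,cX\ge\beta K/4\gtrsim X$, which is impossible for small $c$. Lemma 1 applies with $B=c^2KX^2$.

*Case 2: $\lambda<1/4$.* The right side of (18) has order $Y=\min\{W^2/\lambda,\,W/\theta\}$. Let $\ell_k=\lambda\|p_k\|$ be the step length. We always have $M_{k+1}\ge qM_k$. Call step $k$ a *jump* if this inequality is strict. At a jump the new maximum is attained outside $\mathcal J_k$, so $M_{k+1}\le\tau_k+\ell_k$. Since $\theta/q\le2/3$, this gives $M_{k+1}\le3\ell_k$. At any other step,

$$M_{k+1}=qM_k,\qquad\mathcal J_k\subseteq\mathcal J_{k+1},\qquad\ell_{k+1}\ge q\ell_k. \tag{19}$$

The last inequality holds because $e_{k+1}$ has projection $qp_k$ onto the span of the old block.

Take $K=\lceil L/4\rceil$, and put

$$H=\lambda K/8\asymp W,\qquad D=M_0^2+\sum_{k<K}\ell_k^2.$$

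We claim that every admissible window has $D\ge cWY$. Suppose not. Cut the window into *epochs* after each jump. The values $M_k^2$ at the first steps of the epochs sum to at most $9D$. In particular,

$$\zeta\le4\theta^{3/4}\sqrt D\le4\sqrt c\,W\theta^{1/4}\le6\sqrt c.$$

Let $S=\{k<K:M_k\le H\}$. The residual of a row is at most $\zeta$ in modulus up to its last free step, if it has one, and decays geometrically afterwards. Admissibility therefore gives

$$|S|\le\max_i\sum_{k\in S}|r_k(i)|\le\zeta|S|+H/\lambda,$$

so $|S|\le K/4$. The number of steps with $\ell_k>H$ is at most $D/H^2\lesssim cK$, which is also at most $K/4$.

Call an epoch *high* if it starts with $M_k>H$. There are at most $9D/H^2$ high epochs. Put $w_k=1/\max\{\ell_k,H\}$ on them and $w_k=0$ elsewhere. Then $\sum w_k\ge K/(2H)=4/\lambda$. By admissibility, some row $i$ satisfies

$$\Big|\sum_k\lambda w_ku_k(i)\Big|\ge4. \tag{20}$$

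We bound this sum one epoch at a time. By (19), the free steps of row $i$ in a high epoch form an initial segment $s,\dots,t$ of it. If the segment is empty, the contribution is zero. Otherwise, summation by parts shows that the contribution is

$$w_tr_{t+1}(i)-qw_sr_s(i)+\sum_{k=s+1}^t(w_{k-1}-qw_k)r_k(i).$$

By (19), $w_{k-1}\ge qw_k$ and $(w_{k-1}-qw_k)\tau_k=q(w_{k-1}\tau_{k-1}-w_k\tau_k)$. The terms after the first therefore total at most $2\tau_s/H$ in modulus.

If $t$ is the last free step of row $i$ in the window, then

$$w_t|r_{t+1}(i)|\le w_t(\ell_t+\tau_t)\le1+\tau_s/H.$$

Otherwise, by (19), the next free step $t'$ starts a later epoch. Lemma 2(b) then bounds $w_t|r_{t+1}(i)|$ by $(\tau_{t'}+\zeta(t'-t)/K)/H$.

The intervals $[t,t')$ are disjoint. Each of $\sum\tau_s$ and $\sum\tau_{t'}$ runs over at most $9D/H^2$ distinct epoch starts, so each is at most $9\theta D/H$ by Cauchy–Schwarz. The left side of (20) is thus at most

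$$1+\frac\zeta H+\frac{36\theta D}{H^2}\le1+O(\sqrt c)<4.$$

This contradiction proves the claim.

Now take $B=cWY/\lambda^2$, and rescale any window with $e_0\ne0$ to $\|e_0\|=\tilde\kappa$. If $D<cWY$, then $E<B$, and Lemma 1 makes the window admissible. Hence $D\ge cWY$ for every such window. The estimate at jumps also gives

$$M_K^2\le q^{2K}M_0^2+9\sum_{k<K}\ell_k^2,\qquad q^{2K}\le\sqrt\theta<\tfrac34.$$

So by (8), the function $V_k=\lambda\|e_k\|^2+M_k^2/18$ satisfies

$$V_0-V_K\ge\frac D{72}\ge\Big(\frac{72\lambda\tilde\kappa^2}{cWY}+4\Big)^{-1}V_0.$$

This inequality is homogeneous and can be iterated over successive windows. It gives $\Gamma\ge cWY/(72\lambda K)\asymp Y$. □

**Corollary 2.** *For $0<\eta\le1/4$,*

$$\sup_{0<\lambda<2}\Gamma\asymp\frac{\ln^2\eta}{\sqrt\eta},\qquad\sup_{0<\lambda\le1}\Gamma\asymp\frac{|\ln\eta|}{\sqrt\eta}.$$

*The first order is attained at $\lambda_*=2-\frac14\sqrt\eta\,\ln^2\eta$. For sufficiently small $\eta$, every $\lambda$ achieving at least half of the first supremum has $2-\lambda\asymp\sqrt\eta\,\ln^2\eta$.*

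*If $\kappa\ge1/\eta$ and $0<\varepsilon\le1/2$, then RGBK with $\lambda=\lambda_*$ reaches $\|e_k\|^2\le\varepsilon\|e_0\|^2$ within*

$$O\Big(\frac{\sqrt\eta}{\ln^2\eta}\,\kappa^2\ln\frac1\varepsilon\Big)$$

*iterations, with an absolute implied constant.*

**Proof.** Theorem 3 gives $\Gamma\lesssim W/\theta$ for $\lambda\le5/4$, and $\Gamma\asymp W/\theta$ for $\lambda\le\theta W$. For $\delta=2-\lambda\le3/4$, it gives, by (7),

$$\Gamma\asymp\min\{W^2\delta^{-1}\ln^2\delta,\ \delta/\eta\}.$$

At $\delta_*=\theta W^2<3/4$ we have $|\ln\delta_*|\asymp W$, and both terms have order $W^2/\theta$. At $\delta=t\delta_*$ their minimum is $\lesssim\min\{t,1/t\}W^2/\theta$. This proves the statements about $\Gamma$.

For $\lambda=\lambda_*$, Case 1 above supplies $K\le1/\theta$ and $B\asymp K/\eta$. Hence $\tilde\kappa\lesssim\kappa+1/\eta$, and (11) gives the iteration count. □

**Remark 1.** All but one of the parameter pairs tabulated in [1] satisfy $|1-\lambda|<\sqrt\eta$. At $\eta=0.15$, Corollary 1 gives $\lambda\approx1.23$ and $\Gamma\approx6.33$, against $4$ for GBK and the coefficient $0.14$ in (4). The tuned values in [1] for this threshold lie between $1.2$ and $1.3$. At $\eta=0.2$ the corollary gives $\lambda\approx1.11$, which is below the tuned values. A worst-case optimum need not be optimal for a given matrix.

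**Remark 2.** Theorem 2 fails for the pseudoinverse-free method AGBK of [1]. For unit rows, its update is

$$e\mapsto e-\lambda\frac{\|r_{\mathcal J}\|^2}{\|A_{\mathcal J}^Tr_{\mathcal J}\|^2}A_{\mathcal J}^Tr_{\mathcal J}.$$

Suppose $2\theta\le|q|$, and take two unit rows with inner product $g\in(|q|,1)$. Start from $r=(1,t)$, where $|t|\le1$ and $2gt/(1+t^2)=-q$. Then $|t|\ge\theta$, so both rows are selected, and the next residual is $-g(t,1)$. The pattern repeats, so $\rho\ge g^2$, while $\kappa^2=2/(1-g)$. The analogue of $\Gamma$ for AGBK is therefore at most 4 in this range.

**Remark 3.** The factor $\lambda/(2-\lambda)$ in Theorem 1 is familiar from Young's theory of over-relaxation for consistently ordered matrices [11]. The coefficients $\varphi_l$ in Case 1 form a truncated Hilbert kernel with alternating signs. The Hilbert kernel is the standard test for triangular truncation, whose logarithmic growth appears in Oswald's worst-case analysis of SOR [12].

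## 3. Extremal Examples

The examples are analytic. In each one, $\eta$ and $\lambda$ are fixed and a parameter $\mu$ increases to 1. Then $\rho\to1$, and hence $\kappa\to\infty$ by (4). We prescribe $e_0$ by taking $x^*=-e_0$. Rescaling a row does not change the iteration.

**Example 3.1.** Let $|q|<\theta$ and $0<\theta'<\theta$. Put

$$\delta=\sqrt{\frac{(1-\mu)(\mu+q)}{2\lambda\mu}},\qquad Z=\frac{\lambda\delta}{1-\mu},\qquad U=\frac{\lambda\sqrt{1-\delta^2}}{1+\mu},\qquad\delta'=\frac{\theta'}Z.$$

Take the four unit rows $(\delta,\pm\sqrt{1-\delta^2},0)$ and $(\delta',0,\pm\sqrt{1-\delta'^2})$. At $e_0=(Z,U,0)$ their residuals are $1,\ q/\mu,\ \theta',\ \theta'$. For $\mu$ near 1, only the first row is selected, and $e_1=\mu(Z,-U,0)$. By symmetry, $e_k=\mu^k(Z,(-1)^kU,0)$. Equation (8) gives $(1-\mu^2)Z^2\to\lambda(2-\lambda)$.

Multiply the pair of rows with the larger first entry by $1/\max\{\delta,\delta'\}$. Then $A^TA$ is diagonal, with diagonal entries at least $2-o(1)$. Since $\delta Z\to1-\lambda/2$,

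$$\kappa^2\le\frac{(1+o(1))Z^2}{\max\{\theta',1-\lambda/2\}^2}.$$

Letting $\mu\to1$ and then $\theta'\to\theta$ proves $\Gamma\le\Gamma_0$.

The other two examples use a lemma that realizes a prescribed orbit by adding rows that just reach the threshold.

**Lemma 4.** *Let $\eta\le1/4$. Let $F$ be a finite family in a Euclidean space, each member having norm $1$ or norm at most $3/4$. Suppose that weights $\pi_f\ge0$ satisfy $\sum_f\pi_f\langle f,v\rangle^2\ge\|v\|^2$ for all $v$. Let $e_k\ne0$ satisfy $e_{k+P}=\mu'e_k$ for some period $P$ and some $\mu'>0$. Define*

$$p_k=\frac{e_k-e_{k+1}}\lambda,\quad y_k=e_k-p_k,\quad M_k=\max_{f\in F}|\langle f,e_k\rangle|,\quad F_k=\{f:|\langle f,e_k\rangle|\ge\theta M_k\}.$$

*Assume for each $k$ that $y_k\perp F_k$ and that one of the following holds:*

*(i) $p_k\in\operatorname{span}F_k$.*

*(ii) There are $f\in F$ attaining $M_k$ and $g\perp y_k$ such that $p_k\in\operatorname{span}(F_k\cup\{g\})$. Moreover, among the steps $l$ modulo $P$ at which $f$ attains $M_l$, the ratio $\langle g,e_l\rangle/\langle f,e_l\rangle$ is largest only at $l=k$.*

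*Then $(e_k)$ is the RGBK error sequence of a system with $\kappa^2\le\sum_f\pi_f+3(|F|+P)$.*

**Proof.** Consider a step $k$ modulo $P$ of type (ii). For small $\varepsilon>0$, the quantity $|\langle f+\varepsilon g,e_l\rangle|/M_l$ is largest only at $l\equiv k$. Scale $f+\varepsilon g$ so that this largest value is $\theta$, and add it to $F$ with weight zero. The scale factor tends to $\theta\le1/2$ as $\varepsilon\to0$, so we may assume that the new vector has norm at most $3/4$. It changes no $M_l$ and is selected exactly when $l\equiv k$. After all these additions, the span selected at each step $k$ contains $p_k$ and is orthogonal to $y_k$.

For each member $f$ of the enlarged family, introduce a new orthonormal direction $\xi_f$ and the two rows

$$\sqrt{(\pi_f+3)/2}\,\Big(f\pm\sqrt{1-\|f\|^2}\,\xi_f\Big).$$

Both have normalized residual $\langle f,e_k\rangle$, so they are selected together. The block projection of $e_k$ is therefore $p_k$. The mixed terms cancel in $A^TA$, and its positive eigenvalues are at least 1 because $3(1-9/16)>1$. Finally, $\|A\|_F^2$ is the sum of $\pi_f+3$ over the enlarged family. □

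**Example 3.2.** Let $\eta\le1/4$ and $q\ne0$. Put $N=\lfloor L\rfloor+2$, $t_j=2\pi j/N$ and $\Psi=\sum_{j=1}^{N-1}\psi(t_j)$. Let $G$ be the real symmetric circulant matrix with Fourier eigenvalues $g_j=\psi(t_j)$ for $j\ne0$, and with $g_0>0$ chosen below.

Take a basis of unit vectors $f_i$, indexed modulo $N$, whose Gram matrix is proportional to $G$. Define $e_k$ by

$$\langle f_i,e_k\rangle=\mu^k(q/\mu)^{(k-i)\bmod N}.$$

For $\mu$ near 1, only $f_k$ attains $M_k=\mu^k$, and $F_k$ consists of all the vectors except $f_{k+1}$. Their residuals are multiplied by $q$, so $y_k\perp F_k$. Condition (ii) therefore holds with $P=N$ and $g=p_k$, provided that $p_k\perp y_k$. This means

$$(1+q)\langle e_k,e_{k+1}\rangle=(q+\mu^2)\|e_k\|^2.$$

In residual coordinates the inner product is given by a multiple of $G^{-1}$. The Fourier coefficients of the residual have moduli proportional to $|\mu-q\mathrm e^{\mathrm it_j}|^{-1}$. So the condition becomes

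$$\frac{1-\mu}{g_0(\mu-q)}=\sum_{j=1}^{N-1}\frac{\mu^2+q-(1+q)\mu\cos t_j}{g_j\,|\mu-q\mathrm e^{\mathrm it_j}|^2}.$$

The right side tends to $(2-\lambda)\Psi/2>0$. The equation thus defines $g_0>0$ for $\mu$ near 1, with $g_0\to0$ and $(1-\mu^2)/g_0\to\lambda(2-\lambda)\Psi$. Equal weights with total $\operatorname{tr}G/g_0=1+\Psi/g_0$ satisfy the hypothesis of Lemma 4. We obtain

$$\Gamma\le\lambda(2-\lambda)\Psi^2.$$

The function $\psi$ is even and increases on $[0,\pi]$ from $0$ to $2/(2-\lambda)$. Hence $\Psi\le NI+4/(2-\lambda)$. This bound is asymptotic to $LI$ for fixed $\lambda$ as $\eta\to0$. By (7), it is also $\lesssim(1+L)I$ uniformly.

**Example 3.3.** Let $\eta\le1/4$ and $q\ne0$. We now create a new largest residual only once every $T$ steps. Put $L_0=\lfloor L\rfloor$ and $N=\lfloor L_0/T\rfloor+3$. Define $\nu(0)=0$ and

$$\nu(t+1)=\begin{cases}\nu(t)+1,&\nu(t)\le L_0+(t\bmod T),\\ \nu(t),&\text{otherwise.}\end{cases}$$

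Then $\nu(t)=t$ for $t\le T$, and induction gives $\nu(iT)=\min\{iT,L_0+T\}$. In particular, $\nu(t)=L_0+T$ for $t\ge(N-1)T$.

Take orthonormal vectors $z$ and $f_i$, with $i$ modulo $N$. Put

$$\chi=\mu^{1-N}q^{L_0+T},\qquad Z=\sqrt{\frac{(\mu-\chi)(\mu-q\chi)}{(1-\mu)(\mu-q)}},$$

$$e_{jT+t}=\mu^j\Big(Zz+\sum_{i=0}^{N-1}\mu^{-i}q^{\nu(iT+t)}f_{j-i}\Big)\qquad(0\le t<T).$$

The period is $P=NT$. The family $F$ consists of the $f_i$ and one further vector $f_*$, chosen below so that it is never selected.

Let $k=jT+t$, with $\mu$ near 1. Only $f_j$ attains $M_k=\mu^j|q|^t$, and $f_{j-i}$ is selected exactly when $\nu(iT+t)\le L_0+t$. Thus the selected coordinates are multiplied by $q$, which gives $y_k\perp F_k$. If $t<T-1$, the other coordinates do not change, so (i) holds.

If $t=T-1$, the coordinates along $z$ and $f_{j+1}$ also change. The corresponding component of $p_k$ is a nonzero multiple of

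$$g=(1-\mu)Zz+(\chi-\mu)f_{j+1}.$$

The component of $y_k$ in that plane is proportional to $(\mu-q)Zz+(\mu-q\chi)f_{j+1}$, so $g\perp y_k$ by the choice of $Z$. For $jT\le l\le k$, the number $\langle g,e_l\rangle$ is constant and nonzero, while $|\langle f_j,e_l\rangle|$ strictly decreases. Hence (ii) holds for $g$ or $-g$. The convergence factor of this orbit is $\mu^{2/T}$, and

$$\lim_{\mu\to1}(1-\mu^{2/T})Z^2\le\frac8{\lambda T}. \tag{21}$$

It remains to choose $T$, $f_*$ and the weights. Put $\beta=\theta|q|^{T-1}/2$. A vector $f_*$ with $|\langle f_*,e_{jT+t}\rangle|\le\beta\mu^j$ is never selected.

*(a) Over-relaxation, $\lambda>1$.* Take $T=\lceil1/\ln(1/|q|)\rceil$ and $f_*=\beta z/Z$. Then $\beta\asymp\theta$ and $1/T\lesssim2-\lambda$. Give weight $1$ to each $f_i$ and weight $Z^2/\beta^2$ to $f_*$. Lemma 4 and (21) yield

$$\Gamma\le\frac8{\lambda T\beta^2}\lesssim\frac{2-\lambda}\eta.$$

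*(b) Under-relaxation, $\lambda\le\theta W$.* Take $T=\lceil\theta L\rceil$. Then $\lambda T\asymp\theta W$, $\beta\asymp\theta$ and $N\le1/\theta+3$. The sums $S_t=\sum_{i<N}q^{\nu(iT+t)}$ are nonincreasing in $t$, and

$$S_0-S_T=1-q^{L_0+T}<1,\qquad S_0\ge\sum_{i<N}q^{iT}\ge\frac{1-\theta}{\lambda T}\gtrsim\frac1{\theta W}.$$

Take $f_*=\beta\big(S_0z/Z-\sum_if_i\big)$. By the first estimate, it is never selected for $\mu$ near 1. Also $\|f_*\|^2\to\beta^2N\le5/16$. For every $v$,

$$\langle z,v\rangle=\frac Z{S_0}\Big(\frac{\langle f_*,v\rangle}\beta+\sum_i\langle f_i,v\rangle\Big).$$

Put $\Pi=(Z/S_0)^2(N+1/\beta)$. By Cauchy–Schwarz, the weights $\Pi/\beta$ on $f_*$ and $\Pi+1$ on each $f_i$ satisfy the hypothesis of Lemma 4. Their total is $\lesssim Z^2W^2+N$. Hence (21) gives

$$\Gamma\lesssim\frac{W^2}{\lambda T}\lesssim\frac W\theta.$$

## 4. Conclusion

In the worst case, the threshold and the relaxation parameter of RGBK should be chosen together. For $\eta\le1/4$, the best constant $\Gamma$ is exactly 4 without relaxation. It has order $\eta^{-1/2}|\ln\eta|$ with under-relaxation and order $\eta^{-1/2}\ln^2\eta$ with over-relaxation.

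These results count iterations with exact block projections and do not include the cost of larger blocks. The optimality statements let $\kappa\to\infty$ with $\eta$ and $\lambda$ fixed, so they do not cover parameters that depend on $\kappa$ or change during the run. For fixed $\eta$, the exact value of $\Gamma$ outside the range $1\le\lambda<1+\sqrt\eta$ is not determined here.
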